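# A Short Proof of the Sampling Bound for Best Arm Identification with Biased Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence best arm identification when contexts follow a source distribution, while arms are ranked under a target distribution known only through some of its moments. Cheshire and Clémençon introduced a complexity $H_\nu$ for this problem and bounded the expected number of samples in terms of it. We give a short proof of their bound, in a sharper form, using one union bound and one count of the pulls. Their original statement concerns the elimination algorithm TACTIC, and we show that it is false for that algorithm, which may never stop. Our proof is for a simpler variant that recomputes the plausible arms after every pull and samples the least explored one. Correctness and the bound in expectation both follow from the first moment of a single random variable.

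## Introduction

In a bandit with post-action contexts, the learner chooses one of $K$ arms $a\in\mathcal A$, then sees a random context $X$ and a noisy version of the reward $R(a,X)$. Under selection bias, contexts come from a source distribution $P_S$, but the learner must solve

$$\max_{a\in\mathcal A}\ \mathbb E_{X\sim P_T}[R(a,X)] \tag{1}$$

for a target distribution $P_T$ that is never sampled. Some moments of $P_T$ are known, and $dP_T/dP_S$ lies in a known family that is $\beta$-Hölder in a $d$-dimensional parameter.

Cheshire and Clémençon (2026) introduced this problem, with a complexity $H_\nu$ and gaps $\Delta_a$ recalled below. Their main result (Theorems 1–3 of the original version) is that (1) can be solved with error probability at most $\delta$, using a number of samples $\tau$ such that

$$\mathbb E[\tau]\le c\sum_{a\in\mathcal A}\Delta_a^{-2}\log\Big(\frac{c_a\log c_a}{\delta}\Big)\log c_\nu , \tag{2}$$

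where $c_\nu=K\vee H_\nu^{d/(2\beta)}$ and $c_a=c'(\Delta_a^{-2}\vee H_\nu/K)\log c_\nu$.

We prove correctness and (2) under the same assumptions. Two corrections to the printed statement are needed. The algorithm must change, because TACTIC and its discretized form TACTIC+ can have $\mathbb E[\tau]=\infty$. The constant $c$ must also depend on the scale of the importance weights. Proposition 1 shows that neither correction can be avoided.

The proof counts the times at which some confidence interval fails. If $Z$ is their number, we show that $\mathbb E[Z]\le\delta$, that no wrong answer is given when $Z=0$, and that on every sample path $\tau$ is at most $2Z$ plus a deterministic term.

### Related Works

Reweighting biased data to match known moments was studied offline by Bertail et al. (2021). The sequential model, its complexity, the estimators, and the idea of keeping an arm while some plausible weight function favors it are due to Cheshire and Clémençon (2026). The arXiv version of their paper recognizes that a bound in expectation requires a different algorithm. It states a bound of order $H_\nu\log(H_\nu/\delta)$ for TACTIC-LUCB, an adaptation of LUCB (Kalyanakrishnan et al. 2012). We recover that bound too. Balagopalan et al. (2025) showed that successive elimination (Even-Dar, Mannor, and Mansour 2006) may never stop, and our example for TACTIC uses the same mechanism.

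Our ingredients have precedents. Sampling the most uncertain undecided arm is the rule of Chen et al. (2014) and Huang et al. (2018), who give high-probability bounds for combinatorial bandits. Charging one pull for each time at which concentration fails is the device used to bound the regret of UCB (Auer, Cesa-Bianchi, and Fischer 2002). Our contribution is to combine them into a short argument for biased contexts.

The next two sections give the model and the algorithm. We then state the results and compare the method with earlier ones. All proofs are in the Appendix.

## Background and Preliminaries

We call $V$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{u(V-\mathbb EV)}\le e^{\sigma^2u^2/2}$ for all real $u$. Throughout, $K=|\mathcal A|\ge2$ and $\delta\in(0,1)$.

**Contextual finite-armed bandit model.** At time $t$ the learner pulls $a_t$, then observes $x_t$ and $Y_t=R(a_t,x_t)+\omega_t$, where $R$ takes values in $[0,1]$. The contexts $x_t$ are i.i.d. with unknown law $P_S$. The noises $\omega_t$ are i.i.d., centered, 1-sub-Gaussian and independent of the contexts.

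**Biased contexts.** Problem (1) has a unique solution $a^*$, and the learner has the following information about $P_T$.

**Assumption 1.** *A measurable $g:[0,1]^d\times\mathcal X\to\mathbb R_+$ and a number $\beta>0$ are known, with $|g(\alpha,x)-g(\alpha',x)|\le\|\alpha-\alpha'\|_\infty^\beta$ for all $\alpha,\alpha',x$. For some unknown $\alpha^*$, we have $dP_T/dP_S=g(\alpha^*,\cdot)$.*

**Assumption 2.** *The moments $M_l=\mathbb E_{P_T}[m_l(X)]$ of given functions $m_1,\dots,m_L:\mathcal X\to[-1,1]$ are known.*

**Assumption 3.** *For a known $\sigma\ge1$ and all $\alpha,a,l$, the variables $g(\alpha,x_1)(R(a,x_1)+\omega_1)$ and $g(\alpha,x_1)m_l(x_1)$ are $\sigma$-sub-Gaussian.*

**Remark 1.** (On Assumption 3) The original version assumes $G=\sup g<\infty$, which gives Assumption 3 with $\sigma=2G$. The arXiv version assumes instead that $g(\alpha,x_1)$ and $g(\alpha,x_1)\omega_1$ are 1-sub-Gaussian, which gives $\sigma=5$. Both implications are checked in the Appendix.

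**Policies and fixed confidence regime.** Let $\mathcal B$ be the class of problems $\nu$ satisfying these assumptions. A policy stops after $\tau$ samples and returns an arm $\hat a$. It is PAC($\delta$) if $\mathbb P_\nu(\tau<\infty,\ \hat a\ne a^*)\le\delta$ for all $\nu\in\mathcal B$. Stopping cannot be required on all of $\mathcal B$, since the moments need not identify $a^*$. An example appears at the end of the Appendix.

## Problem Complexity and Algorithm

### The complexity of a problem

For each parameter $\alpha$, put

$$\mu_{a,\alpha}=\mathbb E_{P_S}[g(\alpha,X)R(a,X)],\qquad \eta_{\alpha,l}=\mathbb E_{P_S}[g(\alpha,X)m_l(X)],\qquad \nabla_\alpha=\frac1L\sum_{l=1}^L|\eta_{\alpha,l}-M_l| .$$

For $a\ne a^*$, let $\Delta_{a,\alpha}=\max_b\mu_{b,\alpha}-\mu_{a,\alpha}$. As usual, the optimal arm is assigned the gap $\Delta_{a^*,\alpha}=\min_{a\ne a^*}\Delta_{a,\alpha}$. Define

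$$\Delta_a(h)=\min_{\alpha:\ \nabla_\alpha\le h^{-1/2}}\Delta_{a,\alpha},\qquad H_\nu=\inf\Big\{h>0:\ \sum_a\Delta_a(h)^{-2}\le h\Big\},\qquad \Delta_a=\Delta_a(H_\nu).$$

The infimum follows the arXiv version. The original prints a maximum, which would be infinite. Leaving $a^*$ out of the sum would change $H_\nu$ by a factor of at most two.

Since $\nabla_{\alpha^*}=0$, every $\Delta_a(h)$ is at most 1. Each is also nondecreasing in $h$. Hence

$$K\le H_\nu,\qquad\text{and}\qquad \sum_a\Delta_a(h)^{-2}\le h\quad\text{for all }h>H_\nu . \tag{3}$$

### The algorithm

Let $N_{a,t}$ be the number of pulls of arm $a$ up to time $t$. We use the estimates

$$\widehat\mu^t_{a,\alpha}=\frac1{N_{a,t}}\sum_{s\le t:\ a_s=a}g(\alpha,x_s)Y_s,\qquad \widehat\eta^t_{\alpha,l}=\frac1t\sum_{s\le t}g(\alpha,x_s)m_l(x_s),\qquad \widehat\nabla_{\alpha,t}=\frac1L\sum_{l=1}^L|\widehat\eta^t_{\alpha,l}-M_l| .$$

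Every pull reveals a context, so the moments need no sampling phase of their own. Set

$$D=\frac d{2\beta},\qquad p=D+5,\qquad \ell(t)=2\sigma^2\log\frac{t^p}\delta,\qquad r_{a,t}=\sqrt{\frac{\ell(t)}{N_{a,t}}},\qquad \rho_t=\sqrt{\frac{\ell(t)}t}.$$

Divide $[0,1]^d$ into $\lfloor t^{1/(2\beta)}\rfloor^d$ equal cubes, and let $\mathcal E_t$ be the set of their centers. Then $|\mathcal E_t|\le t^D$, and every parameter is within $\ell_\infty$-distance $t^{-1/(2\beta)}$ of $\mathcal E_t$.

> **Algorithm 1**
>
> Pull each arm once. Then, for $t=K,K+1,\dots$:
>
> 1. Let $\Theta_t=\{\alpha\in\mathcal E_t:\ \widehat\nabla_{\alpha,t}\le2\rho_t\}$.
> 2. Let $A_t$ be the set of arms $a$ for which some $\alpha\in\Theta_t$ satisfies
> $$\widehat\mu^t_{a,\alpha}+2r_{a,t}\ \ge\ \max_{b\in\mathcal A}\big(\widehat\mu^t_{b,\alpha}-2r_{b,t}\big). \tag{4}$$
> 3. If $|A_t|\le1$, set $\tau=t$ and return the arm in $A_t$, or any arm if $A_t$ is empty.
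> 4. Otherwise, pull an arm $a_{t+1}\in A_t$ with the fewest pulls so far.

Like TACTIC+, the algorithm examines finitely many parameters at each step. It therefore replaces both TACTIC and TACTIC+.

## Main Theoretical Results

We begin with correctness.

**Theorem 1.** *Algorithm 1 is PAC($\delta$).*

The second theorem bounds the sampling time.

**Theorem 2.** *Let $\nu\in\mathcal B$ have $H_\nu<\infty$, and put $B=200\sigma^2H_\nu$. Algorithm 1 satisfies*

$$\mathbb E_\nu[\tau]\ \le\ T:=B\log\frac1\delta+pB\log(pB).$$

*Moreover, with probability at least $1-\delta$, it returns $a^*$ after at most $T$ pulls.*

This implies the bounds in expectation stated in both versions of Cheshire and Clémençon (2026).

**Corollary 1.** *Algorithm 1 satisfies (2) with $c'=9$ and $c=2400\sigma^2\log(200\sigma^2)$. It also satisfies $\mathbb E_\nu[\tau]\le CH_\nu\log(CH_\nu/\delta)$ with $C=200\sigma^2p$.*

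Theorem 2 is sharper than (2): its coefficient of $\log(1/\delta)$ has no factor $\log c_\nu$.

**Comparison to earlier analyses.** The LUCB analysis places a threshold between the two best means and distinguishes cases according to how the leader's and challenger's intervals meet it. It then bounds the tail of $\tau$ over a window of times and sums these tail bounds. None of these steps is needed here. The pulled arm is the least sampled member of a set containing $a^*$, so one chain of inequalities replaces the cases. A failed interval costs one pull, so no tail bound is required. We also never extend an empirical estimate from the grid to the whole parameter cube. This comparison refers to the published analysis of LUCB, as we have not seen the appendices containing Cheshire and Clémençon's own proofs.

**Lower bounds.** The next result shows that the change of algorithm is necessary, that $c$ must depend on the scale of the weights, and that $C$ must depend on the dimension.

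**Proposition 1.**

*(a) There is a problem with $H_\nu=3$ and $G\le2$ on which TACTIC and TACTIC+ run forever with positive probability, for every $\delta$.*

*(b) Let $\delta\le1/8$. For every $G\ge1$, there is a problem with $\sup g=G$, $d=\beta=1$ and $K=H_\nu=2$ on which every PAC($\delta$) policy has $\mathbb E[\tau]\ge G/8$.*

*(c) Let $\delta\le1/8$. For every $d$, there is a problem with $G\le2$, $\beta=1$ and $H_\nu=32$ on which every PAC($\delta$) policy has $\mathbb E[\tau]\ge\sqrt d/4$.*

Cheshire and Clémençon's lower bound of order $H_\nu$, and the high-probability bound for TACTIC in their arXiv version, are separate statements that we do not revisit.

## Conclusion and Perspectives

Up to logarithmic factors, $H_\nu$ pulls of any arms reveal enough contexts to discard the misleading weight functions. Another $H_\nu$ pulls then separate the arms. Because Algorithm 1 makes no permanent eliminations, this count holds in expectation as well as with high probability.

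The dependence on the dimension is not settled. For $\beta=1$ and fixed $H_\nu,\sigma,\delta$, our bounds place the worst-case sampling time between the orders $\sqrt d$ and $d\log d$.

## Appendix

### Proof of Theorems 1 and 2

For the analysis, let the arms continue to be pulled in turn after time $\tau$. Call a time $t\ge K$ *good* if, for all $a\in\mathcal A$ and $\alpha\in\mathcal E_t$,

$$|\widehat\mu^t_{a,\alpha}-\mu_{a,\alpha}|\le r_{a,t}\qquad\text{and}\qquad|\widehat\nabla_{\alpha,t}-\nabla_\alpha|\le\rho_t .$$

Let $Z$ be the number of times $t\ge K$ that are not good.

**Step 1: $\mathbb E[Z]\le\delta$.** Let $W$ be the absolute deviation from its mean of an average of $n$ i.i.d. $\sigma$-sub-Gaussian variables. Then $\mathbb Ee^{uW}\le2e^{\sigma^2u^2/(2n)}$ for $u>0$. By convexity, the same inequality holds for an average of several such deviations, even dependent ones. In either case, Chernoff's bound gives

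$$\mathbb P\big(W>\sqrt{\ell(t)/n}\big)\le2\delta t^{-p}. \tag{5}$$

Fix $t\ge K$ and $\alpha\in\mathcal E_t$. The observations from arm $a$ can be realized as the first $N_{a,t}\le t-1$ terms of an i.i.d. sequence (Lattimore and Szepesvári 2020, Section 4.6). Apply (5) to each arm and each sample size $n\le t-1$. Apply it once more, with $n=t$, to $\frac1L\sum_l|\widehat\eta^t_{\alpha,l}-\eta_{\alpha,l}|$, which bounds $|\widehat\nabla_{\alpha,t}-\nabla_\alpha|$. This makes $K(t-1)+1\le t^2$ events per grid point, so

$$\mathbb E[Z]\le\sum_{t\ge2}t^{D+2}\cdot2\delta t^{-p}=2\delta\sum_{t\ge2}t^{-3}\le\delta .$$

**Step 2: at a good time, $a^*\in A_t$.** Let $\alpha\in\mathcal E_t$ be nearest to $\alpha^*$. By Assumption 1, $|g(\alpha,\cdot)-g(\alpha^*,\cdot)|\le t^{-1/2}$. Hence $\nabla_\alpha\le t^{-1/2}$ and $|\mu_{b,\alpha}-\mu_{b,\alpha^*}|\le t^{-1/2}$ for all $b$. All the radii are at least $t^{-1/2}$. So if $t$ is good, then $\alpha\in\Theta_t$ and, for every $b$,

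$$\widehat\mu^t_{a^*,\alpha}+2r_{a^*,t}\ \ge\ \mu_{a^*,\alpha^*}\ \ge\ \mu_{b,\alpha^*}\ \ge\ \widehat\mu^t_{b,\alpha}-2r_{b,t}.$$

This is (4) for $a^*$. A wrong answer therefore requires $Z\ge1$, which has probability at most $\delta$ by Step 1. Theorem 1 is proved.

**Step 3: each good pull is charged to a count that is still small.** Fix $h>H_\nu$. Let $t<\tau$ be good, and write $a=a_{t+1}$. We claim that

$$t<9h\,\ell(t)\qquad\text{or}\qquad N_{a,t}\le36\,\ell(t)\,\Delta_a(h)^{-2}. \tag{6}$$

Suppose that the first inequality fails, so that $3\rho_t\le h^{-1/2}$. Since $|A_t|\ge2$, we can choose $b\in A_t\setminus\{a^*\}$, taking $b=a$ if $a\ne a^*$. By the definition of the gaps, $\Delta_a(h)\le\Delta_b(h)$.

Let $\alpha\in\Theta_t$ satisfy (4) for the arm $b$. Then $\nabla_\alpha\le3\rho_t\le h^{-1/2}$. By (3), every arm other than $a^*$ has a positive gap under $\alpha$, so $a^*$ is the best arm under $\alpha$. Consequently,

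$$\Delta_a(h)\le\Delta_b(h)\le\mu_{a^*,\alpha}-\mu_{b,\alpha}\le3r_{a^*,t}+3r_{b,t}\le6r_{a,t}.$$

The third inequality uses (4) and the fact that $t$ is good. The last holds because $a^*$ and $b$ belong to $A_t$, in which $a$ has the fewest pulls. Squaring gives (6).

**Step 4: counting.** Let $n$ be an integer with $K\le n\le\tau$, and consider the times $t=K,\dots,n-1$.

- At most $Z$ of them are not good.
- At most $9h\,\ell(n)$ satisfy the first inequality of (6).
- For each arm $a$, at most $36\,\ell(n)\Delta_a(h)^{-2}$ satisfy the second with $a_{t+1}=a$, since the values $N_{a,t}$ at these times are distinct positive integers.

By (3), $n\le K+Z+45h\,\ell(n)$. Letting $h\downarrow H_\nu$ and using $K\le H_\nu\,\ell(n)$, we obtain

$$n\le Z+46H_\nu\,\ell(n)\le Z+\frac B2\Big(\log\frac1\delta+p\log n\Big).$$

The tangent inequality $\log n\le\log(pB)+n/(pB)-1$ turns this into $n\le T-pB+2Z$. Since $n\le\tau$ was arbitrary,

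$$\tau\le T-pB+2Z .$$

Taking expectations gives $\mathbb E[\tau]\le T$, because $2\delta\le pB$. The event $\{Z=0\}$ has probability at least $1-\delta$, and on it $\tau\le T$ and $\hat a=a^*$. Theorem 2 is proved. ∎

### Proof of Corollary 1

We may assume $H_\nu<\infty$. The second claim is the inequality $T\le pB\log(pB/\delta)$.

For the first, note that $\sum_a\Delta_a(h)^{-2}>h$ whenever $h<H_\nu$. Both $\nabla_\alpha$ and $\Delta_{a,\alpha}$ are continuous in $\alpha$. As $h\uparrow H_\nu$, the compact sets $\{\nabla_\alpha\le h^{-1/2}\}$ decrease to $\{\nabla_\alpha\le H_\nu^{-1/2}\}$, so $\Delta_a(h)\to\Delta_a$. Thus $H_\nu\le\sum_a\Delta_a^{-2}$.

Put $\Lambda=\log c_\nu=\max(\log K,\ D\log H_\nu)$ and $v=\log\frac{pH_\nu}{K\delta}\ge1$. From $H_\nu\ge K\ge2$ we get $p\le6\Lambda/\log2\le9\Lambda$. With $c'=9$, it follows that $c_a\ge pH_\nu/K\ge5$, and so $\log(c_a\log(c_a)/\delta)\ge v$ for every $a$. Furthermore,

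$$p\log H_\nu=D\log H_\nu+5\log K+5\log\frac{H_\nu}K\le6\Lambda+p\log\frac{H_\nu}K .$$

Therefore

$$T/B\le pv+6\Lambda+p\log(200\sigma^2)\le\big(15+9\log(200\sigma^2)\big)\Lambda v\le12\log(200\sigma^2)\,\Lambda v .$$

Multiplying by $B\le200\sigma^2\sum_a\Delta_a^{-2}$ gives (2). ∎

### Proof of Remark 1

Write $g=g(\alpha,x_1)$, and let $f$ be $R(a,x_1)$ or $m_l(x_1)$, so that $|f|\le1$. By Hölder's inequality, sub-Gaussian parameters add under sums, with or without independence.

If $g\le G$, then $gf$ is $G$-sub-Gaussian by Hoeffding's lemma, and so is $g\omega_1$ by conditioning on $x_1$. Since $G\ge1$, the choice $\sigma=2G$ works.

Under the assumptions of the arXiv version, put $V=g-\mathbb Eg$ and $U=Vf$, and let $U'$ be an independent copy of $U$. By convexity,

$$\mathbb Ee^{u(U-\mathbb EU)}\le\mathbb E\cosh(u(U-U'))\le\mathbb E\cosh(2uU)\le\mathbb E\cosh(2uV)\le e^{2u^2},$$

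so $U$ is 2-sub-Gaussian. Assumption 1 gives $0\le\mathbb Eg\le2$, so $(\mathbb Eg)f$ is also 2-sub-Gaussian. Hence $gf$ is 4-sub-Gaussian, and adding $g\omega_1$ gives $\sigma=5$. ∎

### Proof of Proposition 1

In all three examples, $\beta=L=1$ and $m_1\equiv0$, so that $\nabla$ and $\widehat\nabla$ vanish.

**(a)** Take two equally likely contexts and $d=1$. Let $g$ equal $1/2$ on one context and $3/2$ on the other, for all $\alpha$. Take standard Gaussian noise and three arms with constant rewards $1,0,0$. All gaps equal 1, so $H_\nu=3$ and the right side of (2) is finite.

On this problem, TACTIC and TACTIC+ never discard a parameter. In round $j$ they pull each surviving arm $n_j$ times, where $n_j\ge\kappa j2^j$ for some $\kappa>0$. Using only that round's data, they permanently discard every arm that trails the empirical leader by at least $2^{-j/2}$.

Given the contexts, the estimates are independent nondegenerate Gaussians. So with positive probability, round 1 discards the first arm and keeps the other two. In a later round $j$, the difference between the two remaining estimates is conditionally a centered Gaussian of variance at most $9/(2n_j)$. If reached, that round ends the run with a probability $q_j<1$ satisfying $q_j\le2e^{-\kappa j/9}$. The rounds use independent data and $\prod_{j\ge2}(1-q_j)>0$. Hence $\mathbb P(\tau=\infty)>0$.

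**A coupling bound for (b) and (c).** Let $K=2$, with arm 1 optimal in $\nu$. Suppose that the first $n$ observations under $\nu$ can be coupled to agree, with probability at least $1/2$, with those under a mixture of problems in which arm 2 is optimal. For a PAC($\delta$) policy,

$$\mathbb P_\nu(\tau\le n)=\mathbb P_\nu(\tau\le n,\hat a=2)+\mathbb P_\nu(\tau\le n,\hat a=1)\le\delta+\big(\delta+\tfrac12\big)\le\tfrac34 .$$

Thus $\mathbb E_\nu[\tau]\ge(n+1)/4$.

**(b)** Let $\mathcal X=\{0,1\}$, $P_S(\{1\})=1/G$, $g(\alpha,x)=Gx$ and $R(a,x)=x\,\mathbf 1\{a=a^*\}$. Both gaps equal 1, so $H_\nu=2$. The two choices of $a^*$ produce the same observations until context 1 appears. Apply the coupling bound with $n=\lfloor G/2\rfloor$.

**(c)** Let the contexts be $x=(i,s,z)\in\{1,\dots,d\}\times\{\pm1\}^2$, and set

$$g(\alpha,x)=1+z\big(\tfrac14+s(\alpha_i-\tfrac12)\big),\qquad R(1,x)=\mathbf 1\{z=1\},\qquad R(2,x)=\mathbf 1\{z=-1\}.$$

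Take zero noise, so that the assumptions of both versions hold. Whenever $z$ is uniform and independent of $(i,s)$, each $g(\alpha,\cdot)$ is a density with respect to $P_S$, and

$$\mu_{1,\alpha}-\mu_{2,\alpha}=\tfrac14+\mathbb E\big[s(\alpha_i-\tfrac12)\big].$$

In $\nu$, let $P_S$ be uniform and $\alpha^*$ arbitrary. The difference is then $1/4$ for every $\alpha$, so $H_\nu=32$.

For $\xi\in\{\pm1\}^d$, define $\nu^\xi$ by taking $(i,z)$ uniform, $s=\xi_i$ and $\alpha^*_i=(1-\xi_i)/2$. The difference at $\alpha^*$ is $-1/4$, so arm 2 is optimal. When $\xi$ is uniformly random, the observations can be coupled to agree with those of $\nu$ until an index $i$ repeats. A repeat occurs among $n$ draws with probability at most $n^2/(2d)$. Apply the coupling bound with $n=\lfloor\sqrt d\rfloor$. ∎

Finally, replacing each $\alpha_i^*$ by $1-\alpha_i^*$ in $\nu^\xi$ changes the optimal arm without changing the moments or the law of the observations. This is why stopping cannot be guaranteed on all of $\mathcal B$.
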